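\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Sc{\mathcal{S}}
\def\1{\mathbf{1}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Iterated supermartingale couplings with full marginals:\\ a sharp Lipschitz threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayraktar, Deng and Norgilas proved that iterated decreasing supermartingale couplings converge to an optimal pure jump process when the marginals are smooth and satisfy several shape conditions. We drop the shape conditions and, for atomless marginals with support $\R$, find the modulus of continuity in time at which tightness, optimality and the pure jump property break down. If the distribution functions are Lipschitz in time, the iterations are tight, and every limit point is purely discontinuous and optimal for all Spence--Mirrlees rewards that satisfy an integrability condition. For every modulus $\omega$ with $\omega(h)/h\to\infty$ we construct two families with positive densities, $C^\infty$ in space and with modulus $\omega$ in time. For the first, every calibrated supermartingale is a continuous strict local martingale. For the second, no subsequence of the dyadic iterations is tight, and all their finite-dimensional limit points are strictly suboptimal, although an optimizer exists.
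\end{abstract}

\tableofcontents

\section{Introduction}

On the real line, one coupling solves the optimal transport problem for all rewards with $c_{xy}>0$, namely the quantile coupling. Under a martingale constraint this role passes to the curtain couplings of Beiglb\"ock and Juillet \cite{BJ}. Under a supermartingale constraint it passes to the two couplings of Nutz and Stebegg \cite{NS}. We are concerned with their \emph{decreasing} coupling, which is optimal when $c_{xy}>0$ and $c_{xyy}<0$.

Given a whole family of marginals $(\mu_t)_{t\in[0,1]}$, one can chain these couplings along a partition and let the mesh tend to zero. Henry-Labord\`ere, Tan and Touzi \cite{HTT} and Juillet \cite{J} did so for martingales. Bayraktar, Deng and Norgilas \cite{BDN} treated supermartingales. They showed that the chains are tight in the Skorokhod topology, that the limit is a pure jump local L\'evy process, and that it solves the continuous-time transport problem. Their distribution function $F(t,x)$ is of class $C^4_b$. It also satisfies shape conditions, notably a Dispersion Assumption, which leave a single phase transition curve between the martingale and the strict supermartingale regions. They point out that in general there may be many such curves.

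This paper determines how far these three conclusions extend without shape conditions, for atomless marginals with support $\R$.

First, if $F$ is Lipschitz in $t$, uniformly in $x$, then the chains are tight and every limit point is purely discontinuous. It is optimal for every reward as in \cite{BDN} that satisfies one integrability condition (Corollary \ref{cor:lip}). No further regularity in $x$ is needed.

Second, and this is the main contribution, the Lipschitz modulus cannot be relaxed at all. Let $\omega(h)/h\to\infty$ as $h\downarrow0$; for instance, $\omega(h)=h\log(e/h)$. We construct two families with positive $C^\infty$ densities such that $F$ and all its space derivatives have modulus $\omega$ in time.
\begin{itemize}
\item For the first family, \emph{every} calibrated supermartingale is a continuous strict local martingale (Theorem \ref{thm:rigid}). Thus vanilla prices alone can exclude jumps and force a bubble. The chains are tight, but no local L\'evy model with jumps fits the marginals. The construction also yields a peacock all of whose martingales are continuous.
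\item For the second family, no subsequence of the dyadic chains is tight (Theorem \ref{thm:nontight}). One calibrated supermartingale is optimal for all the rewards above, and every finite-dimensional limit point of the chains is strictly worse for each of them.
\end{itemize}
Both examples rest on a quantity computed from put prices, which we call the \emph{floor}. It gives a lower bound on the continuous quadratic variation of every calibrated supermartingale, and every Skorokhod limit point of the chains attains this bound (Theorem \ref{thm:char}).

The closest earlier counterexamples are those of Juillet \cite{J}, whose limit curtain processes fail to be Markov. The failures here concern tightness, optimality and the nature of the paths. They occur for smooth densities, at a threshold matched by a positive result. Lowther \cite{L} showed that a weakly continuous peacock with connected supports admits \emph{some} continuous martingale, while \cite{CGMY,HTT,H} build jump martingales for regular marginals. Theorem \ref{thm:rigid} shows that the second kind of construction, unlike the first, needs regularity in time. A different form of rigidity appears in Br\"uckerhoff, Huesmann and Juillet \cite{BHJ}, whose non-self-improvable peacocks have a unique martingale. Cox, Hou and Ob{\l}\'oj \cite{CHO} explain how strict local martingales arise as pricing models under trading restrictions. In Theorem \ref{thm:rigid} they are the only calibrated models.

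We do not prove uniqueness of the limit, derive an SDE or construct dual optimizers, all of which \cite{BDN} does under its stronger hypotheses. Our examples say nothing about rough marginals that satisfy the Dispersion Assumption.

Three ideas are borrowed. The splitting of calendar spreads by the Tanaka--Meyer formula is familiar from Carr et al.\ \cite{CGMY}. The convex hull formula for shadows is due to \cite{BHN,BDN2}. Adding ever faster oscillations while keeping the earlier stages under control goes back to Nash \cite{N}.

Section \ref{sec:problem} sets up the problem and Section \ref{sec:main} proves the general results. Section \ref{sec:ex} contains the two examples. Appendix \ref{app} proves the one-period estimates.

\section{Supermartingale optimal transport problem}\label{sec:problem}

\subsection{Discrete time}

Let $\mu=(\mu_t)_{t\in[0,1]}$ be probability measures on $\R$ with finite first moments. Write $F(t,\cdot)$ for the distribution function of $\mu_t$, $f(t,\cdot)$ for its density when there is one, and $P(t,z)=\int(z-x)^+\mu_t(dx)$. Recall that $\mu_s\le_{cd}\mu_t$ (convex-decreasing order) if and only if $P(s,\cdot)\le P(t,\cdot)$; see \cite[Proposition 2.1]{NS}. The following is assumed throughout.

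\begin{Assumption}\label{ass:mu}
The family $\mu$ is non-decreasing for $\le_{cd}$. The function $F$ is continuous on $[0,1]\times\R$ and strictly increasing in $x$.
\end{Assumption}

Then $F$ is continuous in $t$ uniformly in $x$. Also $P$ is continuous, since $P(t,z)=P(t,-K)+\int_{-K}^zF(t,x)dx$ and $P(t,-K)\le P(1,-K)\to0$ as $K\to\infty$. For $J=[s,t]$ put
\[
D_J=P(t,\cdot)-P(s,\cdot),\qquad D=D_{[0,1]}.
\]
Each $D_J$ is bounded and non-negative, and $D_J'=F(t,\cdot)-F(s,\cdot)$. We regard a partition $\pi$ of $[0,1]$ as a finite set of closed intervals. The \emph{floor} of $\mu$ is
\begin{equation}\label{eq:floor}
m(x,y)=\inf_\pi\sum_{J\in\pi}\min_{[x,y]}D_J,\qquad x<y.
\end{equation}
It is non-decreasing in $x$ and non-increasing in $y$. Set $D_*(x)=\lim_{y\downarrow x}m(x,y)\in[0,D(x)]$.

Let $X$ be the canonical process on the space $\Omega$ of c\`adl\`ag paths on $[0,1]$. Fix partitions $\pi_n$ with mesh $|\pi_n|\to0$, and let $\fl t$ be the last node of $\pi_n$ in $[0,t]$. Under $\P^n$, we have $X_t=X_{\fl t}$, and the values at the nodes form a Markov chain whose consecutive pairs follow the decreasing coupling of the corresponding marginals (Appendix \ref{app}). A \emph{Skorokhod limit point} is a weak limit of a subsequence of $(\P^n)$ for the $J_1$ topology, and tightness refers to this topology. A \emph{finite-dimensional limit point} is a law on $\Omega$ to which a subsequence converges in all finite-dimensional distributions.

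\subsection{Continuous time}

Let $\Sc_\infty(\mu)$ be the set of \emph{calibrated} laws, under which $X$ is a supermartingale with $X_t\sim\mu_t$ for all $t$. The problem of \cite{BDN} is
\begin{equation}\label{eq:primal}
\mathbf P_\infty(\mu)=\sup_{\P\in\Sc_\infty(\mu)}\E^\P[C(X)],\qquad
C(X)=\frac12\int_0^1c_{yy}(X_t,X_t)\,d[X]^c_t+\sum_{0<t\le1}c(X_{t-},X_t).
\end{equation}
We say that $X$ is \emph{purely discontinuous} if $[X]^c=0$; a drift is allowed. A reward is \emph{admissible} if it satisfies the following.

\begin{Assumption}\label{ass:c}
$c\in C^3(\R^2)$, $c(x,x)=c_y(x,x)=0$, $c_{xy}>0$, $c_{xyy}<0$, and $\int c_{xy}(z,z)D(z)\,dz<\infty$.
\end{Assumption}

Apart from the last condition, this is the assumption on $c$ in \cite{BDN}. Since $D$ is bounded, the reward with $c_{xy}=(1+x^2)^{-1}(1+e^y)^{-1}$ is admissible for every $\mu$. All terms of $C(X)$ are non-positive, so its expectation is well defined.

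We record some stochastic calculus; see \cite[Section IV.7]{P}. Fix $\P\in\Sc_\infty(\mu)$ and write $X=X_0+M-A$, with $M$ a local martingale and $A$ predictable and non-decreasing, both starting at $0$. Let $\Psi\ge0$ be convex, non-increasing and Lipschitz, with left derivative $\Psi'$. By the Meyer--It\^o formula, $\Psi(X)-\Psi(X_0)-\int\Psi'(X_-)dM$ is non-decreasing. The non-negative submartingale $\Psi(X)$ is of class (D), so by localization this non-decreasing process is integrable. Hence
\begin{equation}\label{eq:true}
\textstyle\int\Psi'(X_-)\,dM\ \text{ is a true martingale.}
\end{equation}
Let $L^z$ be the local time of $X$ at $z$, and put $Y^z=(z-X)^+$ and
\[
o_z(x,y)=\1_{\{x\le z\}}(y-z)^++\1_{\{x>z\}}(z-y)^+ .
\]
The Tanaka--Meyer formula reads $Y^z=Y^z_0-\int\1_{\{X_-\le z\}}dM+B^z$, where
\[
B^z_t=\int_0^t\1_{\{X_{s-}\le z\}}dA_s+\tfrac12L^z_t+\sum_{s\le t}o_z(X_{s-},X_s).
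\]
By \eqref{eq:true},
\begin{equation}\label{eq:tanaka}
D_{[s,t]}(z)=\E^\P[B^z_t-B^z_s],\qquad z\in\R.
\end{equation}
For $u\le z$ define
\begin{equation}\label{eq:G}
G^\P(u,z)=\E^\P\int_0^1\1_{\{X_{t-}<u\}}dB^z_t
=\E^\P\Big[\int_0^1\1_{\{X_{t-}<u\}}dA_t+\sum_t\1_{\{X_{t-}<u\}}(X_t-z)^+\Big].
\end{equation}
This function is non-decreasing and left-continuous in $u$, convex and non-increasing in $z$, and at most $D(u)$.

\section{Main results}\label{sec:main}

We first study tightness, then describe the limit points, and then prove their optimality.

\subsection{Convergence of subsequences of $(\P^n)_{n\ge1}$}

The regularity condition that we need is one-sided: for some constant $K_0\ge0$,
\begin{equation}\label{eq:lip}
F(s,x)-F(t,x)\le K_0(t-s)\qquad\text{for all } s\le t,\ x\in\R.
\end{equation}

\begin{Proposition}\label{prop:tight}
Let Assumption \ref{ass:mu} hold.
\begin{itemize}
\item[\rm(i)] Every subsequence of $(\P^n)$ has a finite-dimensional limit point. All such limit points belong to $\Sc_\infty(\mu)$, and they include the Skorokhod limit points.
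\item[\rm(ii)] If \eqref{eq:lip} holds, or if $m\equiv0$, then $(\P^n)$ is tight.
\end{itemize}
\end{Proposition}

Part (ii) relies on the absence of fast descents.

\begin{Lemma}\label{lem:descent}
If \eqref{eq:lip} holds, or if $m\equiv0$, then for all $x<y$,
\begin{equation}\label{eq:descent}
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\P^n\big[X_s\ge y\text{ and }X_t\le x\text{ for some }s<t\le s+\delta\big]=0.
\end{equation}
\end{Lemma}

\begin{proof}
Under \eqref{eq:lip}, Lemma \ref{lem:one}(i) shows that $F(\fl t,X_t)+K_0\fl t$ is $\P^n$-a.s.\ non-decreasing. The event in \eqref{eq:descent} then forces $F(\fl t,x)\ge F(\fl s,y)-K_0(\delta+|\pi_n|)$. This is impossible for small $\delta+|\pi_n|$, because $F$ is continuous and $\min_t(F(t,y)-F(t,x))>0$.

Now let $m\equiv0$ and $\bar x=(x+y)/2$. Fix a partition $\pi$, and for $J\in\pi$ put $J^\delta=(J+[0,\delta])\cap[0,1]$. Any descent as in \eqref{eq:descent} takes place within some $J^\delta$. Let $S$ be the first time in $J^\delta$ with $X\ge y$, and $T$ the first later time in $J^\delta$ with $X\le x$. Each is set to $\max J^\delta$ if there is no such time. For $z\in[\bar x,y]$,
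\[
(\bar x-x)\,\P^n[\text{descent within }J^\delta]\le\E^{\P^n}[Y^z_T-Y^z_S]\le\E^{\P^n}\big[Y^z_{\max J^\delta}-Y^z_{\min J^\delta}\big],
\]
because $Y^z$ is a submartingale. The right side tends to $D_J(z)$ as $n\to\infty$ and then $\delta\downarrow0$. Minimize over $z$, sum over $J$ and take the infimum over $\pi$. The limit in \eqref{eq:descent} is at most $m(\bar x,y)/(\bar x-x)=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tight}]
The maximal inequality for supermartingales gives
\begin{equation}\label{eq:max}
K\,\P^n\Big[\sup_t|X_t|\ge K\Big]\le\int|x|\,(\mu_0+2\mu_1)(dx).
\end{equation}

(i) Let $\Psi(x)=\sqrt{1+x^2}-x$. As $\Psi'$ is bounded and negative, for $s\le t$ we have
\[
\E^{\P^n}\big[\Psi(X_t)-\Psi(X_s)-\Psi'(X_s)(X_t-X_s)\big]\le\mu_{\fl t}(\Psi)-\mu_{\fl s}(\Psi).
\]
The map $t\mapsto\mu_t(\Psi)=\int P(t,z)\Psi''(z)dz$ is continuous. By strict convexity of $\Psi$ and \eqref{eq:max}, $X_t-X_s$ tends to $0$ in $\P^n$-probability, uniformly as $|t-s|+|\pi_n|\to0$.

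Extract a subsequence along which the laws of $(X_t)$, $t$ rational, converge. The processes $X\wedge K$ are $\P^n$-supermartingales. They are uniformly integrable, since $X_t^-\le\E^{\P^n}[X_1^-|\mathcal F_t]$ and $X_1\sim\mu_1$. They therefore remain supermartingales in the limit, and so does $X$ on letting $K\to\infty$. Take the c\`adl\`ag regularization. The uniform continuity in probability extends the convergence to all times, so the limit is calibrated. Finally, Skorokhod convergence implies finite-dimensional convergence on a dense set of times containing $1$, which identifies the two limits.

(ii) Let $S\le T\le(S+\delta_n)\wedge1$ be stopping times, depending on $n$, with $\delta_n\to0$. Put $W_n=(X_T-X_S)\1_{\{|X_S|\le K\}}$. Lemma \ref{lem:descent}, applied to finitely many pairs $x<y$, shows that $W_n^-\to0$ in probability. The bound $W_n^-\le K+\E^{\P^n}[X_1^-|\mathcal F_T]$ gives uniform integrability. Since $\E^{\P^n}W_n\le0$, we get $\E^{\P^n}|W_n|\le2\E^{\P^n}W_n^-\to0$. Together with \eqref{eq:max}, this verifies Aldous' criterion \cite{A}.
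\end{proof}

\subsection{Characterization of the diffusive part}

\begin{Theorem}\label{thm:char}
Let Assumption \ref{ass:mu} hold.
\begin{itemize}
\item[\rm(i)] For every $\P\in\Sc_\infty(\mu)$ and every Borel $\varphi\ge0$,
\begin{equation}\label{eq:lower}
\E^\P\int_0^1\varphi(X_t)\,d[X]^c_t\ \ge\ 2\int\varphi(z)\big(D(z)-D_*(z)\big)\,dz.
\end{equation}
\item[\rm(ii)] If $m\equiv0$, then under every $\P\in\Sc_\infty(\mu)$ the process $X$ is a continuous local martingale with $\E^\P L^z_1=2D(z)$ for all $z$.
\item[\rm(iii)] Under every Skorokhod limit point, $X$ has no negative jumps and equality holds in \eqref{eq:lower}.
\end{itemize}
\end{Theorem}

Two lemmas prepare the proof. The first says that the floor bounds the drift and the jumps.

\begin{Lemma}\label{lem:floor}
For $\P\in\Sc_\infty(\mu)$ and $x<y$,
\[
\E^\P\Big[\int_0^1\1_{\{X_{t-}\le x\}}dA_t+\sum_t\1_{\{X_{t-}\le x\}}(X_t-y)^++\sum_t\1_{\{X_{t-}>y\}}(x-X_t)^+\Big]\le m(x,y).
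\]
\end{Lemma}

\begin{proof}
For every $z\in[x,y]$, the part of the bracket coming from times in $(s,t]$ is at most $B^z_t-B^z_s$. By \eqref{eq:tanaka} its expectation is at most $\min_{[x,y]}D_{[s,t]}$. Sum over a partition.
\end{proof}

Let $H_xD_J$ be the greatest convex minorant of the restriction of $D_J$ to $[x,\infty)$, and put
\[
V(x,z)=\inf_\pi\sum_{J\in\pi}H_xD_J(z),\qquad x\le z.
\]

\begin{Lemma}\label{lem:V}
Let $\Q\in\Sc_\infty(\mu)$ and let $\P^0$ be a Skorokhod limit point. For $x<u\le z$,
\[
G^\Q(x,z)\le V(x,z)\le G^{\P^0}(u,z).
\]
\end{Lemma}

\begin{proof}
The part of $G^\Q(x,\cdot)$ coming from times in $(s,t]$ is convex on $[x,\infty)$. By \eqref{eq:tanaka} it lies below $D_{[s,t]}$, hence below $H_xD_{[s,t]}$. This gives the first inequality.

For the second, assume $\P^n\to\P^0$. Fix $x_1\in(x,u)$ and a continuous non-increasing $\phi$ with $\1_{(-\infty,x_1]}\le\phi\le\1_{(-\infty,u)}$. Put
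\[
\Psi(a)=\int_a^\infty\phi(b)\,db,\qquad I=\int_0^1\phi(X_{t-})\,dY^z_t.
\]
By \eqref{eq:true}, $\E^{\P^0}I=\E^{\P^0}\int_0^1\phi(X_{t-})dB_t^z\le G^{\P^0}(u,z)$. On the other hand, for large $n$,
\[
\E^{\P^n}I\ge\sum_{[s,t]\in\pi_n}\E^{\P^n}\big[\1_{\{X_s<x_1\}}(Y^z_t-Y^z_s)\big]\ge\sum_{J\in\pi_n}H_xD_J(z)\ge V(x,z).
\]
The first step uses that $Y^z$ is a submartingale. The second is Lemma \ref{lem:one}(ii), which applies because $\max_{J\in\pi_n}D_J(x)\to0$ while the $\mu_t$-mass of a fixed open interval is bounded below. It remains to show that $\E^{\P^0}I\ge\limsup_n\E^{\P^n}I$.

We use \cite[Theorem VI.6.22]{JS}. It states that stochastic integrals converge in law, jointly with their integrands and integrators, under two conditions. The pairs of integrands and integrators must converge in law for the Skorokhod topology, and the integrals of all simple predictable processes bounded by $1$ must form a tight family. The first condition is clear for $(\phi(X),Y^z)$, with paths extended by constants after time $1$. For the second, both parts of the Doob decomposition of $Y^z$ under $\P^n$ are bounded in $L^1$ uniformly in $n$, so Burkholder's weak-type inequality for martingale transforms \cite{B} applies. Since $\Psi(X)=\Psi(z-Y^z)$, the law of
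\[
Z=\Psi(X_1)-\Psi(X_0)-I
\]
under $\P^n$ converges to its law under $\P^0$.

For all $a,b\in\R$ we have $\phi(a)\big((z-b)^+-(z-a)^+\big)\le\Psi(b)-\Psi(a)$. This is clear for $a\ge u$. For $a<u$ the left side is $\Psi'(a)(b\wedge z-a)$, and we use convexity and $\Psi(b\wedge z)=\Psi(b)$. Hence $Z\ge0$ under $\P^n$, and Fatou's lemma gives $\E^{\P^0}Z\le\liminf_n\E^{\P^n}Z$. The laws of $X_0$ and $X_1$ are fixed, so the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
(i) Let $y\downarrow x$ in Lemma \ref{lem:floor}. By monotone convergence and \eqref{eq:tanaka}, $D(x)-\frac12\E^\P L^x_1\le D_*(x)$. Now use the occupation formula $\int_0^1\varphi(X_t)d[X]^c_t=\int\varphi(z)L^z_1dz$.

(ii) Lemma \ref{lem:floor}, applied to all rational $x<y$, shows that $A=0$ and that $X$ has no jumps. Then \eqref{eq:tanaka} gives $\E^\P L^z_1=2D(z)$.

(iii) Fix $x<y$. By Lemma \ref{lem:one}(i) and the uniform continuity of $F$ in $t$, the set $\{X_{t-}>y\text{ and }X_t<x\text{ for some }t\}$ is $\P^n$-null for large $n$. This set is open, so it is null under a Skorokhod limit point $\P^0$. Thus there are no negative jumps.

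Let $x<u<y$. The function $z\mapsto\frac{(y-z)^+}{y-x}\min_{[x,y]}D_J$ is a convex minorant of $D_J$ on $[x,\infty)$. So \eqref{eq:tanaka} and Lemma \ref{lem:V} give
\[
D(u)-\tfrac12\E^{\P^0}L^u_1\ge G^{\P^0}(u,u)\ge V(x,u)\ge\frac{y-u}{y-x}\,m(x,y).
\]
For all but countably many $u$, the monotone functions $m(\cdot,y)$, with $y>u$ rational, are continuous at $u$. For such $u$ let $x\uparrow u$ and then $y\downarrow u$. We get $\frac12\E^{\P^0}L^u_1\le D(u)-D_*(u)$, which is the reverse of the inequality in (i).
\end{proof}

\subsection{Optimality of the limit points}

Call $\P\in\Sc_\infty(\mu)$ \emph{dominant} if $X$ has no negative jumps under $\P$ and $G^\P\ge G^\Q$ for all $\Q\in\Sc_\infty(\mu)$.

\begin{Theorem}\label{thm:opt}
Let Assumption \ref{ass:mu} hold.
\begin{itemize}
\item[\rm(i)] Every Skorokhod limit point is dominant.
\item[\rm(ii)] Let $\P$ be dominant and $c$ admissible. Then $\P$ solves \eqref{eq:primal} and $\mathbf P_\infty(\mu)$ is finite. Every $\Q\in\Sc_\infty(\mu)$ that gives positive probability to negative jumps satisfies $\E^\Q[C(X)]<\mathbf P_\infty(\mu)$.
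\end{itemize}
\end{Theorem}

The proof uses a formula for the expected reward. Write $\sigma=-c_{xyy}>0$, $k(z)=c_{xy}(z,z)$ and $k_\infty(u)=\lim_{y\to\infty}c_{xy}(u,y)\ge0$.

\begin{Lemma}\label{lem:value}
For admissible $c$ and $\P\in\Sc_\infty(\mu)$,
\begin{align*}
\E^\P[C(X)]={}&-\int kD\,dz+\int k_\infty(u)G^\P(u,\infty)\,du+\iint_{u<z}\sigma(u,z)G^\P(u,z)\,du\,dz\\
&-\iint_{z<u}\sigma(u,z)\,\E^\P\Big[\sum_t\1_{\{X_{t-}>u\}}(z-X_t)^+\Big]du\,dz,
\end{align*}
and the first three terms are finite.
\end{Lemma}

\begin{proof}
Differentiating $c_y(z,z)=0$ gives $c_{yy}(z,z)=-k(z)$, so $c_{yy}(x,z)=-k(z)+\int_x^z\sigma(u,z)du$. Taylor's formula $c(x,y)=\int o_z(x,y)c_{yy}(x,z)dz$ becomes
\[
c(x,y)=-\int k(z)o_z(x,y)\,dz+\iint_{u<z}\sigma\1_{\{x<u\}}(y-z)^+du\,dz-\iint_{z<u}\sigma\1_{\{x>u\}}(z-y)^+du\,dz.
\]
Sum over the jumps and add the continuous part of $C(X)$, which is $-\frac12\int k(z)L^z_1dz$. Let $\alpha(u)=G^\P(u,\infty)=\E^\P\int_0^1\1_{\{X_{t-}<u\}}dA_t$. By \eqref{eq:tanaka}, the terms containing $k$ have total expectation $-\int k(D-\alpha)dz$. Substituting $k(u)=k_\infty(u)+\int_u^\infty\sigma(u,z)dz$ in $\int k\alpha$ gives the formula. As $G^\P(u,z)\le D(u)$, its second and third terms add up to at most $\int kD<\infty$.
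\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
For (i), use Theorem \ref{thm:char}(iii) and let $x\uparrow u$ in Lemma \ref{lem:V}. For (ii), a dominant law maximizes each term in Lemma \ref{lem:value}. The last term vanishes for $\P$, and is strictly negative as soon as negative jumps have positive probability.
\end{proof}

\begin{Corollary}\label{cor:lip}
Under Assumption \ref{ass:mu} and \eqref{eq:lip}, the sequence $(\P^n)$ is tight. Every limit point is calibrated, is purely discontinuous, has no negative jumps, and solves \eqref{eq:primal} for every admissible reward.
\end{Corollary}

\begin{proof}
By \eqref{eq:lip}, $\min_{[x,y]}D_J\ge D_J(x)-K_0|J|(y-x)$, so $D_*=D$. Apply Proposition \ref{prop:tight} and Theorems \ref{thm:char} and \ref{thm:opt}.
\end{proof}

\section{Examples}\label{sec:ex}

Fix a non-decreasing $\omega:(0,1]\to(0,\infty)$ with $\omega(h)/h\to\infty$ as $h\downarrow0$. A family satisfying Assumption \ref{ass:mu} is \emph{$\omega$-smooth} if its densities are strictly positive and in $C_b^\infty(\R)$, and if for every $j\ge0$ there is a constant $C_j$ with
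\[
\sup_x\big|\partial_x^jF(t,x)-\partial^j_xF(s,x)\big|\le C_j\,\omega(t-s),\qquad s<t.
\]
Fix also two integrable laws $\nu_0,\nu_1$ with strictly positive $C_b^\infty$ densities, whose put functions satisfy $P_{\nu_0}<P_{\nu_1}$ on $\R$. Their means satisfy $\overline{\nu}_1\le\overline{\nu}_0$. One may take the Bachelier marginals $N(-1,1)$ and $N(-2,2)$, or the Brownian marginals $N(0,1)$ and $N(0,2)$. All families below have $\mu_0=\nu_0$ and $\mu_1=\nu_1$.

\begin{Theorem}\label{thm:rigid}
There is an $\omega$-smooth family $\mu$, with $t\mapsto P(t,z)$ strictly increasing for every $z$, that has the following properties.
\begin{itemize}
\item[\rm(i)] Under every $\P\in\Sc_\infty(\mu)$, $X$ is a continuous local martingale. It is a strict local martingale if $\overline\nu_1<\overline\nu_0$, and a martingale otherwise.
\item[\rm(ii)] For all partitions with $|\pi_n|\to0$, the sequence $(\P^n)$ is tight and none of its limit points is purely discontinuous.
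\item[\rm(iii)] For each admissible reward, all elements of $\Sc_\infty(\mu)$ have the same expected reward.
\end{itemize}
\end{Theorem}

Let $\Pi_q$ be the partition of $[0,1]$ into $2^q$ equal intervals.

\begin{Theorem}\label{thm:nontight}
Suppose $\overline\nu_1<\overline\nu_0$. There is an $\omega$-smooth family $\mu$ such that the chains $(\P^q)_{q\ge1}$ along $(\Pi_q)_{q\ge1}$ have the following properties.
\begin{itemize}
\item[\rm(i)] Under every finite-dimensional limit point, $X$ jumps from $[1,\infty)$ to $(-\infty,-1]$ with positive probability.
\item[\rm(ii)] No subsequence of $(\P^q)$ is tight.
\item[\rm(iii)] Some $\P^*\in\Sc_\infty(\mu)$ with continuous paths solves \eqref{eq:primal} for all admissible rewards. Every finite-dimensional limit point is strictly suboptimal for every admissible reward.
\end{itemize}
\end{Theorem}

\subsection{A refinement scheme}

Call a family \emph{polygonal on $\Pi_q$} if it satisfies Assumption \ref{ass:mu}, has strictly positive $C_b^\infty$ densities, and $P$ is affine in $t$ on each $J\in\Pi_q$. A \emph{splitting} of $J$ is a family of functions $(a_\theta)_{\theta\in[0,1]}$ such that:
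\begin{itemize}
\item it is bounded in $C^j_b(\R)$ for every $j$, and $0\le a_\theta\le D_J$;
\item outside one compact set, either $a_\theta''=0$ for all $\theta$, or $a''_\theta=D_J''/2$ for all $\theta$.
\end{itemize}

Start with $q_0=0$ and $P_0(t,\cdot)=(1-t)P_{\nu_0}+tP_{\nu_1}$. At stage $n\ge1$ we are given $P_{n-1}$, polygonal on $\Pi_{q_{n-1}}$. We choose a splitting of each $J\in\Pi_{q_{n-1}}$, and \emph{afterwards} a power of two $N=N_n\ge2$. Divide each $J$ into $N$ equal \emph{cells} and put $\theta_i=i/N$. Let $P_n=P_{n-1}$ at the endpoints of the cells. On the two halves of the $i$th cell, let $P_n$ be affine in $t$, with increments
\begin{equation}\label{eq:halves}
a_{\theta_i}/N\qquad\text{and}\qquad(D_J-a_{\theta_i})/N,
\end{equation}
in this order. The half-cells form the partition $\Pi_{q_n}$.

Let $\gamma>0$ be one quarter of the smallest value on $[-6,6]$ of the densities of $\nu_0$ and $\nu_1$.

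\begin{Lemma}\label{lem:scheme}
If each $N_n$ is large enough, given the earlier choices, then every $P_n$ is polygonal and $P_n$ converges to the put function $P$ of an $\omega$-smooth family. Moreover $f\ge\gamma$ on $[0,1]\times[-6,6]$, and $P=P_n$ at the nodes of $\Pi_q$ whenever $q<q_{n+1}$.
\end{Lemma}

\begin{proof}
The difference $E_n=P_n-P_{n-1}$ vanishes at the endpoints of the cells and equals $(a_{\theta_i}-D_J/2)/N$ at their midpoints. So there are constants $C_{n,j}$, independent of $N$, with
\[
\|E_n(t,\cdot)-E_n(s,\cdot)\|_{C^j_b}\le C_{n,j}\min(t-s,1/N),\qquad s<t.
\]
Put $f_n=\partial_{xx}P_n$. Consider a midpoint time. Outside the compact set of the splitting, $f_n$ coincides with $f_{n-1}$ taken at the start or at the midpoint of the cell. On that compact set, $f_n$ is positive for large $N$. Thus $f_n>0$ at all nodes, and hence at all times. By \eqref{eq:halves}, $P_n$ is non-decreasing in $t$. A convex function lying between $P_{\nu_0}$ and $P_{\nu_1}$ is the put function of an integrable law, so $P_n$ is polygonal.

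Since $\sup_h\min(h,1/N)/\omega(h)\le\sup_{h\le1/N}h/\omega(h)\to0$, for large $N$ we also have
\[
\|E_n(t,\cdot)-E_n(s,\cdot)\|_{C_b^n}\le2^{-n}\omega(t-s),\qquad f_n\ge(1-2^{-n})f_{n-1}\ \text{ for }|x|\le n+5 .
\]
As $E_n(0,\cdot)=0$, the series $\sum_nE_n$ converges in every $C^j_b$, uniformly in $t$. For fixed $j$, the terms with $n<j$ and the function $P_0$ are Lipschitz in $t$, and $h/\omega(h)$ is bounded. This gives the modulus $\omega$. The bound $\prod_{n\ge1}(1-2^{-n})>1/4$ gives $f>0$ everywhere and $f\ge\gamma$ for $|x|\le6$. Finally, the cells of stage $n+1$ form $\Pi_{q_{n+1}-1}$, and no stage after $n$ changes the values at their endpoints.
\end{proof}

\subsection{Marginals that exclude jumps and drift}

Both examples use the following splitting, which we call \emph{chopping}. At stage $n$ choose $\epsilon\in(0,1/2)$ with $2\epsilon\sum_{J\in\Pi_{q_{n-1}}}\|D_J\|_\infty\le2^{-n}$. Choose a smooth $\rho:\R\to[\epsilon,1-\epsilon]$ that equals $1/2$ outside a compact set and takes both values $\epsilon$ and $1-\epsilon$ in every subinterval of $[-n,n]$ of length $1/n$. To chop $J$, take $a_\theta=\rho D_J$ for all $\theta$. By \eqref{eq:halves}, if $[x,y]\subset[-n,n]$ and $y-x\ge1/n$, then
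\begin{equation}\label{eq:chop}
\sum_{J\text{ chopped at stage }n}\ \ \sum_{J'\in\Pi_{q_n},\,J'\subset J}\ \min_{[x,y]}D_{J'}\le2^{-n}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Chop every interval at every stage and apply Lemma \ref{lem:scheme}. All increments \eqref{eq:halves} are strictly positive on $\R$, so $P$ is strictly increasing in $t$. By \eqref{eq:chop}, $m\equiv0$.

Theorem \ref{thm:char}(ii) now gives (i), since a supermartingale is a martingale exactly when its mean is constant. It also gives $\E^\P[X]^c_1=2\int D>0$ and $\E^\P[C(X)]=-\int kD$ for every $\P\in\Sc_\infty(\mu)$. Together with Proposition \ref{prop:tight}, this proves (ii) and (iii).
\end{proof}

\begin{Remark}
No finite set of maturities reveals this rigidity. The linear interpolation of finitely many of the $\mu_t$ satisfies \eqref{eq:lip}, so by Corollary \ref{cor:lip} these marginals are fitted by a purely discontinuous supermartingale.
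\end{Remark}

\subsection{Marginals for which the iteration fails}

Assume $\overline\nu_1<\overline\nu_0$. The idea is to concentrate the downward drift on many thin supermartingale regions that travel quickly. In the first half of a cell, a particle in such a region moves down with it. In the second half, the particle rests while other mass jumps over it. A few particles thus descend very fast, while the densities hardly change.

\paragraph{Construction.}
Fix a smooth $\psi:\R\to[0,1]$ with $\{\psi>0\}=(-5,5)$ and $\psi=1$ on $[-4,4]$. Put
\[
g(x)=\lambda\int_{-\infty}^x\psi(y)\,dy,\qquad g_r(x)=(1+2^{-r})\,g(x+2^{-r}),\quad r\in[0,\infty).
\]
Then $g_r\downarrow g$ as $r\to\infty$. Since $D>0$ and $D(\infty)=\overline\nu_0-\overline\nu_1>0$, we can fix $\lambda>0$ so small that
\begin{equation}\label{eq:lambda}
g_0\le D,\qquad|g''|\le\gamma/4.
\end{equation}

Each interval of $\Pi_{q_n}$ is either \emph{active} or \emph{passive}. The interval $[0,1]$ is active. At stage $n\ge1$, the first halves of the cells of active intervals become active, and all other half-cells are passive. Passive intervals are always chopped. Put $w_0=1$ and $w_n=(N_1\cdots N_n)^{-1}$, so that $\Pi_{q_n}$ has $1/w_n$ active intervals. We shall maintain
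\begin{equation}\label{eq:inv}
w_ng_n\le D_J\le w_ng_{n-1}\qquad\text{for all active }J\in\Pi_{q_n},\ n\ge1.
\end{equation}
The lower bound also holds for $n=0$, by \eqref{eq:lambda}.

Let $J\in\Pi_{q_{n-1}}$ be active. Let $F_\theta$ be the distribution function belonging to $P_{n-1}$ at time $\min J+\theta|J|$. Thus $F_\theta=F_0+\theta D_J'$ and $|D_J'|\le1$. Put
\[
r=n-\tfrac12,\qquad\beta=w_{n-1}\lambda(1+2^{-r}).
\]
Take an integer $v>2\vee\beta$ and $h>0$ with $1/h$ an integer. Take a smooth $1$-periodic $\kappa:\R\to[0,1]$ with mean $\beta/v$ that equals $1$ on an interval $\Gamma$ of length $\beta/(2v)$. Define
\begin{equation}\label{eq:a}
\begin{gathered}
\Theta(\theta,x)=F_\theta(x)+v\theta,\qquad\chi_\theta(x)=\psi(x+2^{-r})\,\kappa\big(\Theta(\theta,x)/h\big),\\
a_\theta(x)=\int_{-\infty}^x\chi_\theta(y)\big(v+D_J'(y)\big)dy .
\end{gathered}
\end{equation}

\begin{Lemma}\label{lem:split}
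If $v$ is large and then $h$ is small, we have $w_{n-1}g_n\le a_\theta\le w_{n-1}g_{n-1}$ for all $\theta$. Consequently $(a_\theta)$ is a splitting of $J$, and \eqref{eq:inv} holds at stage $n$.
\end{Lemma}

\begin{proof}
The function $\kappa-\beta/v$ has a bounded primitive. The derivative $\partial_x\Theta=F_\theta'$ is smooth and bounded away from zero on compact sets, uniformly in $\theta$. By integration by parts, replacing $\kappa$ with its mean changes $a_\theta$ by at most $C_vh$. Hence
\[
\sup_{\theta,x}|a_\theta(x)-w_{n-1}g_r(x)|\le10\beta/v+C_vh,
\]
which can be made arbitrarily small.

On $(-\infty,-5-2^{-r}]$ we have $a_\theta=0$. On the rest of the line, $g_{n-1}-g_r\ge(2^{1-n}-2^{-r})g(\cdot+2^{1-n})$ is bounded away from zero. This gives the upper bound. On $(-\infty,-5-2^{-n}]$ we have $g_n=0\le a_\theta$. On the rest of the line, $g_r-g_n\ge(2^{-r}-2^{-n})g(\cdot+2^{-r})$ is bounded away from zero. This gives the lower bound.

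By the previous stage, $w_{n-1}g_{n-1}\le D_J$. Also $a_\theta''=0$ outside $[-6,6]$. So $(a_\theta)$ is a splitting, and \eqref{eq:inv} follows from \eqref{eq:halves}.
\end{proof}

We take $N=N_n$ large enough for Lemma \ref{lem:scheme}, and such that, for every active $J\in\Pi_{q_{n-1}}$,
\begin{equation}\label{eq:N}
\frac{v+1}N<\min_\theta\,\min\big\{F_\theta(-2)-F_\theta(-3),\ 1-F_\theta(3)\big\}.
\end{equation}
Let $\mu$ be the resulting $\omega$-smooth family.

At a node $t$ of $\Pi_{q_n}$, let $\Lambda_t$ be $w_n$ times the number of active intervals of $\Pi_{q_n}$ in $[0,t]$. This does not depend on $n$, and extends to a continuous non-decreasing function with $\Lambda_0=0$ and $\Lambda_1=1$. Put
\[
R_{[s,t]}=D_{[s,t]}-(\Lambda_t-\Lambda_s)g.
\]
By \eqref{eq:inv} and continuity, $R_J\ge0$ for every interval $J$. Moreover,
\begin{equation}\label{eq:R}
\lim_{n\to\infty}\sum_{J\in\Pi_{q_n}}\min_{[x,y]}R_J=0\qquad\text{for all }x<y.
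\end{equation}
Indeed, for large $n$, the intervals inside passive intervals of $\Pi_{q_{n-1}}$ contribute at most $2^{-n}$, by \eqref{eq:chop}. The others contribute at most $g_{n-2}(x)-g(x)$, by additivity of $R_J(x)$ and \eqref{eq:inv}.

The proof of Theorem \ref{thm:nontight} needs three more lemmas. Write $\mathrm{Up}_I[x,y]$ and $\mathrm{Down}_I[x,y]$ for the numbers of upcrossings and downcrossings of $[x,y]$ made by $X$ within the time interval $I$.

\begin{Lemma}\label{lem:down}
If $n\ge1$ and $q_n\le q<q_{n+1}$, then $\sum_{J\in\Pi_{q_{n-1}}}\E^{\P^q}\mathrm{Down}_J[-2,2]\ge\lambda/4$.
\end{Lemma}

\begin{proof}
By Lemma \ref{lem:scheme}, the chain uses the marginals of $P_n$. Fix an active $J\in\Pi_{q_{n-1}}$ and let $\xi_0,\dots,\xi_N$ be the positions of the chain at the endpoints of its cells. Call $p\in\R$ \emph{good} if $p/h\in\Gamma+\Z$.

\emph{Step 1: one cell.} We claim that, almost surely, if $p=\Theta(\theta_{i-1},\xi_{i-1})$ is good and $\Theta(\theta_i,x)=p$ for some $x\in[-3,3]$, then $\xi_i=x$.

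Let $\tilde F$ be the distribution function at the midpoint of the $i$th cell, and write $\chi=\chi_{\theta_i}$. By \eqref{eq:halves} and \eqref{eq:a},
\[
\tilde F-F_{\theta_{i-1}}=\frac{\chi(v+D_J')}N\ge0,\qquad
\tilde F-F_{\theta_i}=\frac{\chi v-(1-\chi)D_J'}N\le\frac vN .
\]
Since $p$ is good and $|x|\le3$, we have $\chi(x)=1$. So $x$ maximizes $\tilde F-F_{\theta_i}$, and
\[
\tilde F(x)=F_{\theta_i}(x)+v/N=p-v\theta_{i-1}=F_{\theta_{i-1}}(\xi_{i-1}).
\]
On each half-cell the distribution function is affine in time. By Lemma \ref{lem:one}(i), all steps of $\Pi_q$ in the first half are quantile couplings, and together they carry $\xi_{i-1}$ to $x$. By the same lemma, all steps in the second half leave the particle at $x$.

\emph{Step 2: counting descents.} The function $\Theta$ is strictly increasing in $x$, and affine in $\theta$ with slope in $[v-1,v+1]$. The intervals
\[
T_i=\big[\Theta(\theta_{i-1},3),\Theta(\theta_i,3)\big),\qquad1\le i\le N,
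\]
are disjoint and cover $[1,v]$. Let $\mathcal E_i$ be the event that $p=\Theta(\theta_{i-1},\xi_{i-1})$ is good and lies in $T_i\cap[1,v]$. This variable is uniform on $(v\theta_{i-1},v\theta_{i-1}+1)$, which contains $T_i$ by \eqref{eq:N}. Therefore
\begin{equation}\label{eq:count}
\sum_{i=1}^N\P^q[\mathcal E_i]=\mathrm{Leb}\{p\in[1,v]:p\text{ is good}\}=\frac{(v-1)\beta}{2v}\ge\frac{\lambda w_{n-1}}4 .
\end{equation}

On $\mathcal E_i$ we have $\xi_{i-1}\ge3$. Let $j^*$ be the first $j\ge i$ with $\Theta(\theta_j,-2)\ge p$. It exists because $\Theta(1,-2)>v$. For $i\le j\le j^*$ we have $\Theta(\theta_{j-1},-2)<p$, so \eqref{eq:N} gives
\[
\Theta(\theta_j,-3)<p<\Theta(\theta_j,3).
\]
By Step 1 and induction, $\Theta(\theta_j,\xi_j)=p$ and $|\xi_j|<3$ for these $j$. In particular $\xi_{j^*}\le-2$. Thus $\mathcal E_i$ starts a downcrossing of $[-2,2]$, and no later $\mathcal E_{i'}$ can start one before it is complete. So $\mathrm{Down}_J[-2,2]\ge\sum_i\1_{\mathcal E_i}$. Sum \eqref{eq:count} over the $1/w_{n-1}$ active intervals.
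\end{proof}

A descent could disappear in the limit if it were next to a fast ascent. The following bound excludes this.

\begin{Lemma}\label{lem:up}
If $1\le l\le n$, $q_n\le q<q_{n+1}$ and $I\in\Pi_{q_l}$, then $\E^{\P^q}\mathrm{Up}_I[x,x+1]\le2\min_{[x,x+1/2]}R_I$ for all $x$.
\end{Lemma}

\begin{proof}
Fix $z\in[x,x+1/2]$. At each node $s$ of $\Pi_q$ in $I$, let $\zeta_s\in\{0,1\}$ indicate that an upcrossing of $[z,x+1]$ begun in $I$ is in progress. As in Doob's inequality,
\[
\tfrac12\mathrm{Up}_I[x,x+1]\le\sum_{[s,t]\in\Pi_q,\,[s,t]\subset I}\zeta_s\big((X_t-z)^+-(X_s-z)^+\big).
\]
Inside an active interval of $\Pi_{q_n}$ the steps are downward quantile couplings, so the corresponding terms are non-positive. For any other step, use $(X-z)^+=Y^z+X-z$. Since $X$ is a supermartingale and $Y^z$ a submartingale, the term has expectation at most $D_{[s,t]}(z)$. These bounds add up to $\sum D_J(z)$ over the passive $J\in\Pi_{q_n}$ in $I$. For such $J$ we have $D_J=R_J$, so the sum is at most $R_I(z)$.
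\end{proof}

\begin{Lemma}\label{lem:star}
There is a dominant $\P^*\in\Sc_\infty(\mu)$ under which $X$ is continuous.
\end{Lemma}

\begin{proof}
Let $\eta_t$ be the measure with density $\frac\gamma2\1_{[-6,6]}+\Lambda_tg''$. It has mass $6\gamma<1$, and by \eqref{eq:lambda} its density lies in $[\gamma/4,3\gamma/4]$ on $[-6,6]$. Its put function is $P_{\eta_0}+\Lambda_tg$, and its distribution function is continuous and non-decreasing in $t$. Evaluating the quantile functions of $\eta_t/(6\gamma)$ at one uniform variable gives a continuous non-increasing process. Call its law $\Q_1$.

Since $f\ge\gamma$ on $[-6,6]$, the family $(\mu_t-\eta_t)/(1-6\gamma)$ satisfies Assumption \ref{ass:mu}, with put increments $R_J/(1-6\gamma)$. Its floor vanishes by \eqref{eq:R}. By Proposition \ref{prop:tight}(i) it has a calibrated law $\Q_2$. By Theorem \ref{thm:char}(ii), $X$ is continuous under $\Q_2$ and $(1-6\gamma)\E^{\Q_2}L^z_1=2(D-g)(z)$.

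The mixture $\P^*=6\gamma\Q_1+(1-6\gamma)\Q_2$ belongs to $\Sc_\infty(\mu)$ and has continuous paths. The quadratic variation vanishes under $\Q_1$, so the occupation formula gives $\frac12\E^{\P^*}L^z_1=D(z)-g(z)$ for almost every $z$. By \eqref{eq:tanaka}, $\E^{\P^*}\int_0^1\1_{\{X_t\le z\}}dA_t=g(z)$ for almost every $z$. By monotonicity and the continuity of $g$, we obtain $G^{\P^*}(u,z)=g(u)$ for all $u\le z$.

Finally, let $\Q\in\Sc_\infty(\mu)$ and $x<u\le z$. Lemma \ref{lem:floor} and \eqref{eq:R} give
\[
G^\Q(x,z)\le G^\Q(x,u)\le m(x,u)\le g(u).
\]
Letting $x\uparrow u$ shows that $G^\Q\le G^{\P^*}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nontight}]
(i) For $I=[s,t]$, every path satisfies
\[
\mathrm{Down}_I[-2,2]\le\1_{\{X_s\ge1,\,X_t\le-1\}}+\mathrm{Up}_I[1,2]+\mathrm{Up}_I[-2,-1].
\]
Indeed, consecutive downcrossings are separated by an upcrossing of $[1,2]$. If $X_s<1$, there is another one before the first downcrossing. If $X_t>-1$, there is an upcrossing of $[-2,-1]$ after the last.

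Let $Z_l$ be the number of $[s,t]\in\Pi_{q_l}$ with $X_s\ge1$ and $X_t\le-1$. Lemmas \ref{lem:down} and \ref{lem:up} and \eqref{eq:R} give
\[
\E^{\P^q}Z_l\ge\lambda/4-\epsilon_l\qquad\text{for all }q\ge q_{l+1},
\]
where $\epsilon_l\to0$ does not depend on $q$. Let $\P^0$ be a finite-dimensional limit point. Since $Z_l$ is a bounded upper semicontinuous function of finitely many coordinates, $\E^{\P^0}Z_l\ge\lambda/4-\epsilon_l$.

Let $Z$ be the number of times $t$ with $X_{t-}\ge1$ and $X_t\le-1$. A c\`adl\`ag path has finitely many jumps of size greater than $1$, and for large $l$ every interval $(s,t]$ counted by $Z_l$ contains one of them. If such a jump lies in a counted interval for infinitely many $l$, then it is counted by $Z$. Hence $\limsup_lZ_l\le Z$. Also $Z_l\le\mathrm{Down}_{[0,1]}[-1,1]$, which is integrable because $X$ is a $\P^0$-supermartingale. The reverse Fatou lemma gives $\E^{\P^0}Z\ge\lambda/4$.

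(ii) A tight subsequence would have a Skorokhod limit point. By Proposition \ref{prop:tight}(i) and part (i) it would have negative jumps, contradicting Theorem \ref{thm:char}(iii).

(iii) Combine Lemma \ref{lem:star}, part (i) and Theorem \ref{thm:opt}(ii).
\end{proof}

\appendix
\section{One-period estimates for the decreasing coupling}\label{app}

In this appendix $\mu\le_{cd}\nu$ are two integrable laws with continuous, strictly increasing distribution functions $F_\mu,F_\nu$. Write $P_\eta(z)=\int(z-x)^+\eta(dx)$ and $D=P_\nu-P_\mu$, and let $R^c$ denote the greatest convex minorant on $\R$ of a function $R$.

For $\eta\le\mu$, the \emph{shadow} $S^\nu(\eta)$ is the $\le_{cd}$-least measure $\vartheta$ with $\eta\le_{cd}\vartheta\le\nu$. The decreasing coupling is the unique coupling that maps $\mu|_{[x,\infty)}$ to $S^\nu(\mu|_{[x,\infty)})$ for every $x$, and it is a supermartingale coupling \cite[Theorem 1.1]{NS}. By \cite[Theorem 3.1]{BDN2}, $P_{S^\nu(\eta)}=P_\nu-(P_\nu-P_\eta)^c$. So if $(X,Y)$ follows the decreasing coupling,
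\begin{equation}\label{eq:shadow}
\E\big[\1_{\{X<x\}}(z-Y)^+\big]=R_x^c(z),\qquad\text{where }R_x=P_\nu-P_{\mu|_{[x,\infty)}}.
\end{equation}

\begin{Lemma}\label{lem:one}
\begin{itemize}
\item[\rm(i)] Let $s=\sup(F_\mu-F_\nu)\ge0$. Then $F_\nu(Y)\ge F_\mu(X)-s$ a.s. In particular, $Y=X$ a.s.\ on $\{F_\mu(X)-F_\nu(X)=s\}$, and if $s=0$ then $Y=F_\nu^{-1}(F_\mu(X))\le X$ a.s.
\item[\rm(ii)] Let $x<x_1$ and $\bar x=(x+x_1)/2$. If $D(x)\le(\bar x-x)\,\mu((\bar x,x_1))$, then for all $z\ge x_1$,
\[
\E\big[\1_{\{X<x_1\}}\big((z-Y)^+-(z-X)^+\big)\big]\ge H_xD(z).
\]
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Take $x$ with $F_\mu(x)>s$, and let $y=F_\nu^{-1}(F_\mu(x)-s)$, so that $y\le x$. We have $R_x'=F_\nu-(F_\mu-F_\mu(x))^+$. Hence $R_x=P_\nu$ is convex on $(-\infty,y]$, and $R_x'\ge R_x'(y)$ on $[y,\infty)$. Continuing $R_x$ by its tangent at $y$ gives a convex minorant, so $R_x^c(y)=P_\nu(y)$. By \eqref{eq:shadow}, $\E[\1_{\{X\ge x\}}(y-Y)^+]=0$. Letting $x$ run through the rationals proves the inequality.

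On $\{F_\mu(X)-F_\nu(X)=s\}$ the inequality says $Y\ge X$, and $\E[Y|X]\le X$ forces $Y=X$. If $s=0$, the variables $F_\nu(Y)\ge F_\mu(X)$ are both uniform, hence equal.

(ii) Put $\Phi(u)=D(u)+\E[\1_{\{X<x_1\}}(X-u)^+]$. Then $R_{x_1}(u)-\Phi(u)=\E[\1_{\{X<x_1\}}(u-X)]$ is affine in $u$. By \eqref{eq:shadow}, the left side of the claim equals $\Phi^c(z)$.

The function $H_xD$ is convex, non-negative and bounded on $[x,\infty)$, hence non-increasing. Let $\ell$ be a supporting line to it at $z$. On $[x,\infty)$ we have $\ell\le D\le\Phi$. Since $\ell(x)\le D(x)$ and $\ell(z)\ge0$, the slope of $\ell$ is at least $-D(x)/(\bar x-x)$. So for $u\le x$,
\[
\ell(u)\le D(x)\,\frac{\bar x-u}{\bar x-x}\le(\bar x-u)\,\mu((\bar x,x_1))\le\Phi(u).
\]
Thus $\ell\le\Phi$ on $\R$, and $\Phi^c(z)\ge\ell(z)=H_xD(z)$.
\end{proof}

\end{document}
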